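# The Statistical Benefit of Pseudo-Quantile Temporal-Difference Learning with Constant Learning Rates and Finitely Many Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much quantile-based algorithms can gain over classical temporal-difference learning (TD) in tabular value estimation, when each makes $T$ online updates with a tuned, small constant learning rate. We consider ergodic Markov reward processes with finitely many reward values and non-deterministic TD targets. We use at least $\sqrt T$ quantiles, and measure the mean-squared error of the last iterate from the worst bounded initialisation. TD then attains the order $(\log T)/T$. We prove that pseudo-quantile TD, introduced by Rowland et al. (2023) as an ablation, attains exactly the order $\sqrt{\log T}/T$. For positive discount factors, and under a non-degeneracy condition, quantile TD itself is polynomially worse than both.

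## 1 Introduction

Quantile temporal-difference learning (QTD; Dabney et al., 2018) estimates quantiles of the return, whose average serves as a value estimate. Rowland et al. (2023) compared this estimate with that of TD (Sutton, 1988), tuning a constant learning rate for each, and found QTD more accurate in a range of stochastic environments. They also tested *pseudo-quantile temporal-difference learning* (PQTD), which keeps the quantile update but bootstraps from the value estimate. PQTD generally did worse than QTD, and sometimes worse than TD. Their error bounds concern fixed points, and they left finite-sample bounds open. In particular, the possible size of the benefit was not determined.

In this paper, we carry out this comparison analytically, for ergodic environments with finitely many reward values, small constant learning rates and many quantiles. Our main result determines the error of PQTD up to constant factors. With learning rate $\alpha$, its mean-squared error after $T$ updates from the worst bounded initialisation has order
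$$\alpha^2\log(1/\alpha)+(1+\alpha T)^{-2}.$$
After tuning, PQTD therefore improves on TD by a factor of order $\sqrt{\log T}$, and by no more. This holds in every such environment with non-deterministic TD targets. It needs neither heavy tails nor reward noise.

We also prove a lower bound for QTD. For a positive discount factor, and under a non-degeneracy condition, its tuned error exceeds that of TD by a power of $T$. Our assumptions hold almost surely for the Dirichlet environments with deterministic rewards studied by Rowland et al. (2023).

These results do not conflict with the earlier experiments, which used at most $10^4$ updates. They show that, in this setting, the observed advantage of QTD cannot become a large-sample guarantee, while the ablation has an advantage that grows without bound.

## 2 Background

We consider a Markov reward process (MRP) with finite state space $\mathcal X$, discount factor $\gamma\in[0,1)$, and rewards scaled to lie in $[-1,1]$. At state $x$, an outcome $o=(r,y)$, consisting of a reward and a next state, has probability $p_x(o)$. We write $P$ for the state transition matrix, $G_x$ for the random return from $x$, and $V^\pi(x)=\mathbb E[G_x]$. The following is assumed throughout.

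**Assumption 2.1.** Each state has finitely many outcomes, and $P$ is irreducible and aperiodic. At some state $x_*$, the target $R+\gamma V^\pi(X')$ is not almost surely constant.

### 2.1 The three algorithms

Each algorithm observes one trajectory $(X_t,R_t)_{t\ge0}$, and at time $t$ changes only its predictions at $x=X_t$. TD sets
$$V_{t+1}(x)=V_t(x)+\alpha\big(R_t+\gamma V_t(X_{t+1})-V_t(x)\big).$$
QTD and PQTD keep $m$ *particles* per state, with levels $\tau_i=\frac{2i-1}{2m}$, and report $V_t(x)=\frac1m\sum_i\theta_t(x,i)$. Both use the update
$$\theta_{t+1}(x,i)=\theta_t(x,i)+\alpha(\tau_i-I_t(i)),$$
where
$$I_t(i)=\begin{cases}\frac1m\sum_{j=1}^m\mathbf 1[R_t+\gamma\theta_t(X_{t+1},j)<\theta_t(x,i)]&\text{for QTD},\\[2pt] \mathbf 1[R_t+\gamma V_t(X_{t+1})<\theta_t(x,i)]&\text{for PQTD}.\end{cases}$$
The sign convention is that of Equation (3) of Rowland et al. (2023).

### 2.2 Measuring performance

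Let $H=(1-\gamma)^{-1}$ and $B=2H$. A *start* is an initial state together with initial predictions in $[-B,B]$. For each algorithm, define
$$\mathcal E(\alpha,T)=\sup_{\text{starts}}\mathbb E\|V_T-V^\pi\|^2,$$
where $\|\cdot\|$ is the maximum norm.

We always take $m\ge\sqrt T$. This is the regime in which Proposition 4.1 of Rowland et al. (2023) bounds the squared fixed-point error of QTD by $O(1/T)$. It includes their experiments with $m=128$.

Unless stated otherwise, $0<\alpha\le\alpha_0$, where $\alpha_0$ is a sufficiently small constant depending on the MRP. We write $\ell=\log(1/\alpha)$. The positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, may depend on the MRP but never on $\alpha$, $m$ or $T$.

## 3 A two-state example

We begin with an example that uses the zero initialisation of the earlier experiments. There are two states, with deterministic rewards $\frac12$ and $1$. Every transition probability is $\frac12$, and $\gamma=\frac12$. The return from a state with reward $r$ is uniform on $[r+\frac12,r+1]$.

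**Proposition 3.1.** *In this MRP, initialise all predictions at zero, and optimise over $\alpha\le\alpha_0$ and $m\ge\sqrt T$. For all large $T$, the resulting mean-squared error is*

- *at most $C\sqrt{\log T}/T$ for PQTD;*
- *of order $(\log T)/T$ for TD;*
- *between $cT^{-2/3}(\log T)^{-8}$ and $CT^{-2/3}(\log T)^4$ for QTD.*

> *In this example, given enough updates, learning quantiles of the one-step target improves on TD, while learning quantiles of the return does polynomially worse.*

The one-step target here has two atoms, whereas the return has a continuous distribution. The next section shows that this distinction drives the comparison in general.

## 4 Theoretical analysis

We bound the error of each algorithm as a function of the learning rate, and then optimise. Proofs are given in the appendices.

### 4.1 Pseudo-quantile temporal-difference learning

**Proposition 4.1.** *Under Assumption 2.1, for all $\alpha\le\alpha_0$, $T\ge1$ and $m\ge\sqrt T$,*
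$$\mathcal E_{\rm PQTD}(\alpha,T)\asymp\alpha^2\log(1/\alpha)+(1+\alpha T)^{-2}.$$

**Remark 4.2.** The intuition is as follows. The CDF of the target is a staircase. A particle whose level is at distance $\delta$ from the height of a step moves like a reflected random walk with drift $\alpha\delta$. It sits about $\alpha/\delta$ from an atom, and remembers about $\delta^{-2}$ updates.

Particles at distance of order $\delta$ make up a fraction of order $\delta$ of the total, so they contribute order $\alpha$ to the value. There are order $\ell$ dyadic scales of $\delta$, and they are weakly dependent. The mean offsets on the two sides of each step cancel, leaving a variance of order $\alpha^2\ell$. Without this cancellation the squared error would be of order $\alpha^2\ell^2$, and the gain over TD would disappear.

### 4.2 Classical temporal-difference learning

Bounds of the following kind are familiar. We include a proof because our comparison is sensitive to logarithmic factors.

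**Proposition 4.3.** *Under Assumption 2.1, for all $\alpha\le\alpha_0$ and $T\ge1$,*
$$c(\alpha+e^{-C\alpha T})\le\mathcal E_{\rm TD}(\alpha,T)\le C(\alpha+e^{-c\alpha T}).$$
*The lower bound also holds for each individual start with $V_0\ne V^\pi$, with $c$ depending on $V_0$. For $\alpha\in[\alpha_0,1]$ and large $T$, the mean-squared error from every start is at least $c$.*

### 4.3 Quantile temporal-difference learning

When $\gamma=0$, QTD coincides with PQTD. When $\gamma>0$, its behaviour is governed by the regularity of the returns. Let $(G'_x)$ be independent copies of the returns, and define
$$\psi(x,r,y)=\tfrac12-\mathbb P(r+\gamma G_y<G'_x).$$
This is the direction in which QTD would move its value estimate if it knew the return distributions exactly. Call the MRP *non-degenerate* if $\psi(x,r,y)\neq0$ for some outcome of positive probability.

**Proposition 4.4.** *Under Assumption 2.1 with $\gamma>0$, the return CDFs are Hölder continuous with some exponent $\beta\in(0,1]$. If the MRP is non-degenerate, then for any such $\beta$, all $\alpha\le\alpha_0$, $T\ge1$ and $m\ge\sqrt T$,*
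$$c\big(\alpha^{2/(1+\beta)}\ell^{-2}+(1+\alpha T)^{-2}\big)\le\mathcal E_{\rm QTD}(\alpha,T)\le C\ell^4\big(\alpha+(1+\alpha T)^{-2}\big).$$
*The constants, including $\alpha_0$, may also depend on $\beta$.*

Both Assumption 2.1 and non-degeneracy hold when $\gamma>0$, the reward is a non-constant function of the state, and $P$ is invertible with positive entries (Lemma D.3).

### 4.4 Tuned learning rates

Let $\mathcal E^*(T)$ be the infimum of $\mathcal E(\alpha,T)$ over $\alpha\le\alpha_0$ and $m\ge\sqrt T$.

**Corollary 4.5.** *Under Assumption 2.1, for large $T$,*
$$\mathcal E^*_{\rm PQTD}(T)\asymp\frac{\sqrt{\log T}}{T},\qquad \mathcal E^*_{\rm TD}(T)\asymp\frac{\log T}{T}.$$
*If also $\gamma>0$ and the MRP is non-degenerate, then $\mathcal E^*_{\rm QTD}(T)\ge c\,T^{-2/(2+\beta)}(\log T)^{-2}$.*

PQTD attains its rate with $\alpha=T^{-1/2}(\log T)^{-1/4}$, a choice that needs no knowledge of the MRP. From any fixed start with $V_0\ne V^\pi$, it then improves by a factor of at least $c\sqrt{\log T}$ on TD with the best learning rate in $(0,1]$.

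| | Error from noise | Error from initialisation | Tuned error |
|---|---|---|---|
| TD | $\alpha$ | $e^{-\Theta(\alpha T)}$ | $(\log T)/T$ |
| PQTD | $\alpha^2\log(1/\alpha)$ | $(1+\alpha T)^{-2}$ | $\sqrt{\log T}/T$ |
| QTD* | $\alpha$ | $(1+\alpha T)^{-2}$ | $T^{-2/3}$ |

Table 1. Orders of mean-squared error. \*Up to logarithmic factors, for non-degenerate MRPs with $\gamma>0$ and Lipschitz return CDFs.

Rowland et al. (2023) observed that individual PQTD updates can have much larger variance than those of QTD. Table 1 shows that the variance of single updates does not determine the accumulated error.

## 5 Related work

**Finite-sample analysis of QTD.** Rowland et al. (2024) proved convergence of QTD. Cheng et al. (2026a) bounded the distance to its fixed point for rewards with densities, obtaining a noise floor of order $\sqrt\alpha$, up to logarithms, at fixed $m$.

The closest lower bound is that of Cheng et al. (2026b). They construct MRPs in which no non-increasing learning-rate sequence, shared across quantiles and chosen without knowledge of $T$, attains the minimax Wasserstein rates. They identify a conflict between slow extreme quantiles and noisy central ones, which also underlies Proposition 4.4. Our bound concerns the value estimate, allows tuning to $T$, and applies to every non-degenerate MRP in our class.

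**One-step methods.** PQTD is related to the one-step distributional methods of Achab et al. (2023). We know of no earlier finite-sample analysis of PQTD. Wei et al. (2025) study constant-rate estimation of a single quantile, without bootstrapping.

**Constant-rate TD.** Upper bounds similar to Proposition 4.3 appear in Bhandari et al. (2018) and Srikant and Ying (2019). Iterate averaging attains the locally minimax order $1/T$ (Mou et al., 2021), so the gain we establish is specific to last iterates with constant learning rates.

**Reflected random walks.** We use the representation of Lindley (1952) and the second-moment argument of Kingman (1962). Logarithmic variances for related functionals of concave majorants go back to Groeneboom and Pyke (1983).

## 6 Conclusion

In ergodic MRPs with finitely many rewards and non-deterministic targets, with many quantiles and small constant learning rates, the tuned worst-start error of PQTD is smaller than that of TD by exactly the order $\sqrt{\log T}$. For positive discount factors and non-degenerate MRPs, bootstrapping from the full distribution replaces this gain by a polynomial loss.

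We have not tracked the dependence on $\gamma$ or on mixing times, so we do not locate the sample size at which this ordering takes effect. Small numbers of quantiles, large learning rates for the quantile methods, and continuous reward distributions are also outside our results.

# Appendices

The appendices are organised as follows.

- Appendix A collects estimates common to QTD and PQTD.
- Appendices B, C and D prove Propositions 4.1, 4.3 and 4.4.
- Appendix E proves Corollary 4.5 and Proposition 3.1.

We write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$, and decrease $\alpha_0$ whenever needed.

## A Preliminary estimates

If all predictions lie in $[-B,B]$, then all targets lie in $[-B+1,B-1]$, because $1+\gamma B=B-1$. A particle rises only when it is at most some target, and falls only when it exceeds some target. It moves by at most $\alpha\le1$. Hence all particles remain in $[-B,B]$. The same holds for TD by convexity.

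**Lemma A.1.** *For QTD and PQTD, $\mathcal E(\alpha,T)^{1/2}\ge c(1+\alpha T)^{-1}-C\alpha$.*

*Proof.* Run the algorithm twice on the same trajectory, with $\theta_0\equiv-B$ and $\theta_0'\equiv0$. We claim that $\theta_t\le\theta'_t+\alpha H$ for all $t$.

If this holds at time $t$, each target in the first run exceeds its counterpart in the second by at most $\gamma\alpha H$. If $\theta_t(x,i)-\theta'_t(x,i)\ge\gamma\alpha H$, then $I_t(i)\ge I'_t(i)$, and the difference does not increase. Otherwise the new difference is at most $\gamma\alpha H+\alpha=\alpha H$. This proves the claim.

In the second run, all particles stay at or above $-B+1-\alpha\ge-B+\frac34$. In the first, those with $\tau_i\le1/(2\alpha T)$ end at or below $-B+\frac12$. Let $\phi$ be the fraction of such levels. Then $V'_T(x)-V_T(x)\ge\phi/4-\alpha H$.

If $\alpha T\le\frac12$, then $\phi=1$. Otherwise, since $1/m\le T^{-1/2}\le\frac12(\alpha+\frac1{\alpha T})$,
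$$\phi\ge\frac1{2\alpha T}-\frac1{2m}\ge\frac1{4\alpha T}-\frac\alpha4.$$
The triangle inequality completes the proof. ∎

Let $d$ be the stationary distribution and $\kappa=\frac12\min_xd(x)$. Let $N_{s,t}(x,o)$ count the times in $[s,t)$ at which the state is $x$ and the outcome is $o$. Define
$$\Delta(s,t)=\sum_{x,o}\big|N_{s,t}(x,o)-(t-s)d(x)p_x(o)\big|,\qquad M_t(\delta)=\max_{0\le s\le t}\big[\Delta(s,t)-\kappa\delta(t-s)\big].$$

**Lemma A.2.** *For all $t$, $\delta\in(0,1]$ and $z\ge0$, we have $\mathbb P(\delta M_t(\delta)>z)\le Ce^{-cz}$.*

*Proof.* By the Poisson equation for a finite ergodic chain, each centred count is a martingale with bounded increments, plus a bounded term. Apply the maximal Azuma–Hoeffding inequality, together with $\Delta(s,t)\le\Delta(s',t)+\Delta(s',s)$ for $s'\le s$. This gives, for $N\ge1$,
$$\mathbb P\Big(\max_{n\le\min(N,t)}\Delta(t-n,t)>z\sqrt N\Big)\le Ce^{-cz^2}.$$
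Windows of length at most $\delta^{-2}$ thus contribute $Ce^{-cz^2}$ to the required probability. For $j\ge1$, those with length in $(2^{j-1}\delta^{-2},2^j\delta^{-2}]$ contribute at most
$$C\exp\big(-c(z+\kappa2^{j-1})^2/2^j\big)\le C\exp(-c\kappa z-c\kappa^22^{j-2}).$$
Summing over $j$ gives the result. ∎

Since $M_t(\delta)$ is non-increasing in $\delta$, a union bound over times and dyadic values of $\delta$ gives an event $\mathcal G$, of probability at least $1-\alpha^{10}$, on which
$$2+M_t(\delta)\le C\ell/\delta\qquad\text{for all }\delta\in[\alpha,1]\text{ and }\max(0,T-\alpha^{-3})\le t\le T.\tag{1}$$

The next lemma is pathwise, so its parameters may depend on the trajectory.

**Lemma A.3.** *Fix a particle $(x,i)$, times $t_0\le t$, $b\in\mathbb R$ and $\delta\in(0,1]$. Put $b_s=b+\alpha\kappa\delta(t-s)$. Let $w$ map outcomes to $[0,1]$, with $\sum_op_x(o)w(o)\ge\tau_i+\delta$. Suppose that $\theta_{t_0}(x,i)\le b_{t_0}$. Suppose also that $I_s(i)\ge w(R_s,X_{s+1})$ whenever $t_0\le s<t$, $X_s=x$ and $\theta_s(x,i)>b_s$. Then*
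$$\theta_t(x,i)\le b+\alpha(2+M_t(\delta)).$$
*The mirror-image statement gives a lower bound.*

*Proof.* Let $s$ be the last time in $[t_0,t]$ with $\theta_s(x,i)\le b_s$. If $s=t$, we are done. Otherwise $\theta_{s+1}(x,i)\le b_{s+1}+2\alpha$, and the remaining increments sum to at most
$$\alpha\sum_oN_{s+1,t}(x,o)(\tau_i-w(o))\le\alpha\big[\Delta(s+1,t)-2\kappa\delta(t-s-1)\big].$$
Adding these two bounds proves the claim. ∎

## B Proof of Proposition 4.1

We first prove a bound that is loose by logarithmic factors. We then use it to separate the effect of bootstrapping from that of a small set of slow particles, which we compare with random walks.

Until Section B.5, assume $T\le\alpha^{-2}$. Write $h_t=1/(\alpha t)$ and $h=h_T$. Then $\alpha\le h$ and $1/m\le h$.

### B.1 A coarse bound

For $\|U\|\le B$, let $q_U(x,i)$ be the least $\tau_i$-quantile of $Y_U=R+\gamma U(X')$ at state $x$. Write $q=q_{V^\pi}$. Since quantile functions are monotone,
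$$\Big|\frac1m\sum_iq_U(x,i)-\mathbb E_x[Y_U]\Big|\le\frac{2B}m.\tag{2}$$
Let $\mathcal C$ be the finite set of all numbers $p_x(A)$, where $x$ is a state and $A$ is a set of outcomes. Let $\delta_i$ be the distance from $\tau_i$ to $\mathcal C$. For $1/m\le u\le v$,
$$\frac1m\#\{i:\delta_i<u\}\le Cu,\qquad\frac1m\sum_{i:\,u\le\delta_i\le v}\frac1{\delta_i}\le C\big(1+\log(v/u)\big).\tag{3}$$

**Lemma B.1.** *Let $\|U\|\le B$, $\rho\ge0$ and $\delta\in(0,1]$. Suppose that*
$$\alpha\kappa\delta t\ge2B,\qquad\|V_s-U\|\le\rho+\alpha\kappa\delta(t-s)\quad\text{for all }s<t.\tag{4}$$
*Put $a=q_U(x,i)$ and $D=\gamma\rho+\alpha(2+M_t(\delta))$.*

1. *If $\mathbb P_x(Y_U\le a)\ge\tau_i+\delta$, then $\theta_t(x,i)\le a+D$.*
2. *If $\mathbb P_x(Y_U<a)\le\tau_i-\delta$, then $\theta_t(x,i)\ge a-D$.*

*Both probability conditions hold when $\delta=\delta_i$.*

*Proof.* For the first part, apply Lemma A.3 with $t_0=0$, $b=a+\gamma\rho$ and $w=\mathbf 1[Y_U\le a]$. By (4), the particle starts at or below $b_0$, and every outcome with $w=1$ has target at most $b_s$ at time $s$. The second part is the mirror image, with $w=\mathbf 1[Y_U<a]$. Finally, the two probabilities belong to $\mathcal C$ and lie on either side of $\tau_i$. ∎

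**Lemma B.2.** *There is a constant $A$ with the following property. Put $g_0=2B$, $g_t=\min\{2B,A(\alpha\ell^2+h_t)\}$ and $u_t=2Bh_t/\kappa$. On $\mathcal G$, for $1\le t\le T$ and every $x$,*
$$\|V_t-V^\pi\|\le g_t,\qquad\frac1m\sum_i|\theta_t(x,i)-q(x,i)|\le g_t.$$
*Moreover, (4) holds with $U=V^\pi$, $\rho=g_t$ and any $\delta\ge u_t$.*

*Proof.* We use induction on $t$, starting from $\|V_0-V^\pi\|\le g_0$. The sequence $sg_s$ is non-decreasing, so $g_s-g_t\le2B(t-s)/t$ for $s<t$. With the induction hypothesis, this gives (4).

Apply Lemma B.1 and (1) to the particles with $\delta_i\ge u_t$, and bound the deviations of the others by $2B$. By (2) and (3), both quantities in the statement are at most $\gamma g_t+C(\alpha\ell^2+h_t)$, where $C$ does not depend on $A$. Both are also at most $2B$. Taking $A=CH$ closes the induction. ∎

### B.2 Separating the effect of bootstrapping

In Sections B.2 and B.3, assume that
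$$\alpha^{-2}\ell^{-2}\le T\le\alpha^{-2},\tag{5}$$
and put $\Lambda=\ell^3$. Then $h\le\alpha\ell^2$, and $g_t\le C\alpha\ell^2\le\alpha\Lambda$ for $t\ge T/2$.

Call particle $i$ *slow* if $\delta_i<\Lambda^{-2}$, and define
$$\xi(x)=\frac1m\sum_{i\text{ slow}}\big(\theta_T(x,i)-q(x,i)\big),\qquad\zeta=(I-\gamma P)^{-1}\xi.$$

**Lemma B.3.** *From every start, $\|V_T-V^\pi-\zeta\|_2\le C\big(h+\alpha(\log\ell)^2\big)$.*

*Proof.* All the vectors involved are bounded, so it suffices to work on $\mathcal G$. There, $\|\zeta\|\le Hg_T\le\alpha\Lambda$. Put $U=V^\pi+\zeta$, so that $\|U\|\le B$ and
$$U(x)=\mathbb E_x[Y_U]+\xi(x).\tag{6}$$
Here the expectation is over one fresh outcome, with $U$ held fixed.

Choose $t\in[0,T]$ maximising $\|V_t-U\|-\alpha(T-t)/\Lambda$, and put $\rho=\|V_t-U\|$. The maximum is non-negative. By (5), the objective is negative before time $T/2$. For $s\ge T/2$, we have $\|V_s-U\|\le2\alpha\Lambda$. Hence
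$$T-t\le2\Lambda^2,\qquad\|V_T-U\|\le\rho,\qquad\|V_s-U\|\le\rho+\alpha(t-s)/\Lambda\quad(s\le t).$$
Let $K$ be the supremum of $\delta(2+M_s(\delta))$ over $T-2\Lambda^2\le s\le T$ and $\Lambda^{-2}\le\delta\le1$. Lemma A.2 and a union bound over times and dyadic $\delta$ give $\|K\|_2\le C\log\ell$.

We divide the particles into three groups.

- If $\delta_i\ge1/(\kappa\Lambda)$, then (4) holds with this $\rho$. Thus $|\theta_t(x,i)-q_U(x,i)|\le\gamma\rho+\alpha K/\delta_i$.
- If $\Lambda^{-2}\le\delta_i<1/(\kappa\Lambda)$, then (4) holds with $2\alpha\Lambda$ in place of $\rho$. For $s<T/2$, this follows from $\alpha\kappa\Lambda^{-2}T/4\ge2B$. Thus $|\theta_t(x,i)-q_U(x,i)|\le2\alpha\Lambda+\alpha K/\delta_i$. These particles form a fraction $O(1/\Lambda)$.
- If $i$ is slow, then $\theta_t(x,i)-q_U(x,i)=\theta_T(x,i)-q(x,i)+O(\alpha\Lambda^2)$, because $T-t\le2\Lambda^2$ and $|q_U-q|\le\|\zeta\|$. These particles form a fraction $O(\Lambda^{-2})$, so their contribution to the average is $\xi(x)+O(\alpha)$.

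Average over $i$, and use (2), (3) and (6). The term $\xi(x)$ cancels, leaving
$$\rho\le\gamma\rho+C(h+\alpha K\log\Lambda).$$
Rearranging and taking $L^2$ norms proves the lemma. ∎

### B.3 The slow particles

Fix $x$. Let $a_1<\dots<a_J$ be the values of $Y=R+\gamma V^\pi(X')$ at $x$, and let $f_k=\mathbb P_x(Y\le a_k)$, with $a_0=-\infty$ and $f_0=0$. For independent copies $Y^{(1)},Y^{(2)},\dots$ of $Y$, define
$$S^k_n=\sum_{j=1}^n\big(f_k-\mathbf 1[Y^{(j)}\le a_k]\big),\qquad Q_k^\pm(\delta)=\sup_{n\ge0}\big(\pm S_n^k-\delta n\big),$$
$$\Phi_x(u,v)=\sum_{k=1}^{J-1}\int_u^v\big(Q_k^+(\delta)-Q_k^-(\delta)\big)\,\mathrm d\delta.$$
Note that $Q_0^\pm=Q_J^\pm=0$. By Hoeffding's lemma, $\exp(8\delta(\pm S^k_n-\delta n))$ is a supermartingale. Therefore
$$\mathbb P(Q_k^\pm(\delta)\ge z)\le e^{-8\delta z}.\tag{7}$$

**Lemma B.4.** *From every start, the variables $Y^{(j)}$ can be coupled with the trajectory so that*
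$$\|\xi(x)-\alpha\Phi_x(\alpha\Lambda,\Lambda^{-2})\|_2\le C(h+\alpha\log\ell).$$

*Proof.* **Negligible particles.** Those with $\delta_i<u_T$ contribute $O(h)$ to $\xi(x)$, by (3). On $\mathcal G$, those with $u_T\le\delta_i<\alpha\Lambda$ deviate by at most $g_T+\alpha(2+M_T(\delta_i))$. Lemma A.2 gives $\|M_T(\delta)\|_2\le C/\delta$, so by (3) they contribute $O(\alpha\log\ell)$ in $L^2$.

Every other slow particle has $\tau_i=f\pm\delta_i$ for a unique $f\in\mathcal C$. If $f$ is not one of the $f_k$, Lemma B.1 applies with $U=V^\pi$ and a constant $\delta$. On $\mathcal G$ such particles deviate by $O(\alpha\Lambda)$, and together they contribute $O(\alpha)$.

**Reflection.** Suppose $\tau_i=f_k-\delta$, with $\alpha\Lambda\le\delta<\Lambda^{-2}$. Then $q(x,i)=a_k$. Apply the first part of Lemma B.1 with this $\delta$, and the second part with a constant in place of $\delta$. On $\mathcal G$, this gives
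$$a_k-\alpha\Lambda\le\theta_t(x,i)\le a_k+C\ell^{-2}\qquad(T/2\le t\le T).$$
During this period, the actual target is within $\alpha\Lambda$ of $Y_t=R_t+\gamma V^\pi(X_{t+1})$. At visits to $x$ we therefore have $I_t(i)\le\mathbf 1[Y_t\le a_k]$, with equality whenever $\theta_t(x,i)>a_k+\alpha\Lambda$. Put
$$W_s=\sum_{s\le t<T,\ X_t=x}\big(\tau_i-\mathbf 1[Y_t\le a_k]\big).$$
It follows that $\theta_T(x,i)\ge a_k-\alpha\Lambda+\alpha W_s$ for every $s\in[T/2,T]$.

For the reverse inequality, the particle must be at or below $a_k+\alpha\Lambda$ at some time in $[T/2,T]$. Otherwise, by (1) and (5), its displacement would be
$$\alpha W_{\lceil T/2\rceil}\le\alpha M_T(\delta)-\alpha\kappa\delta T/3\le C-\kappa\ell/3<-2B,$$
which is impossible. Summing the increments after the last such time gives the matching upper bound. Hence
$$\theta_T(x,i)-q(x,i)=\alpha\max_{T/2\le s\le T}W_s+O(\alpha\Lambda).\tag{8}$$
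For $\tau_i=f_k+\delta$, we have $q(x,i)=a_{k+1}$, and the mirror argument gives (8) with a minimum. The errors in (8) contribute $O(\alpha)$ to $\xi(x)$.

**Independent increments.** Couple the trajectory with a two-sided stationary one, so that they agree from time $\lceil T/2\rceil$ onwards except with probability $Ce^{-cT}$. Let $T>t_0>t_1>\cdots$ be the visits of the stationary trajectory to $x$ before time $T$.

Consider the event that $t_0=T-j$ and that the preceding $n$ excursions from $x$ are prescribed paths $\omega_1,\dots,\omega_n$. Its probability is
$$d(x)\,\mathbb P_x(X_1,\dots,X_{j-1}\ne x)\prod_{l=1}^n\mathbb P_x(\omega_l).$$
The factor before the product sums to one over $j$. These excursions are therefore i.i.d., with the law of a forward excursion, and we may take $Y^{(j)}=Y_{t_j}$ for $j\ge1$. Omitting the visit $t_0$ changes the extremum in (8) by at most one.

Except with probability $Ce^{-cT}$, there are at least $cT$ visits to $x$ in $[T/2,T)$. By Hoeffding's inequality and (5), $|S^k_n|<\alpha\Lambda n$ for all $k$ and all $n\ge cT-1$, except with probability $C\alpha^{-2}e^{-c\ell^4}$. So, outside an event of total probability $O(\alpha^{10})$, the maxima and minima in (8) are within one of $Q_k^+(\delta)$ and $-Q_k^-(\delta)$ respectively. By (7) and Cauchy–Schwarz, the exceptional event contributes $O(\alpha)$ in $L^2$.

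Finally, each $Q_k^\pm$ is monotone in $\delta$. Replacing the average over levels by an integral therefore costs $O(\alpha Q_k^\pm(\alpha\Lambda)/m)$, which is $O(h)$ in $L^2$ by (7). ∎

### B.4 The random-walk functional

We use two standard inequalities for square-integrable functions of independent variables (Boucheron et al., 2013, Chapters 2 and 3).

- *Efron–Stein:* $\operatorname{Var}Z\le\sum_n\mathbb E(Z-Z^{(n)})_+^2$, where $Z^{(n)}$ is obtained by resampling the $n$th variable.
- *Harris:* coordinatewise non-decreasing functions have non-negative covariance.

Both extend to countably many variables by martingale convergence.

**Lemma B.5.** *For $0<2u\le v$, with $v$ sufficiently small, $\mathbb E\,\Phi_x(u,v)^2\le C\log(v/u)$. If $J\ge2$, then also $\operatorname{Var}\Phi_x(u,v)\ge c\log(v/u)$.*

*Proof.* **Mean.** Let $Q=Q_k^\pm(\delta)$, and let $\eta$ be an independent increment of $\pm S^k$. Its variance is $\sigma^2=f_k(1-f_k)$ for either sign. The variable $Q$ has the same law as $(Q+\eta-\delta)_+$. The negative part $N=(Q+\eta-\delta)_-$ lies in $[0,2]$. Comparing first and second moments gives
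$$\mathbb EN=\delta,\qquad2\delta\,\mathbb EQ=\sigma^2+\delta^2-\mathbb EN^2.$$
Hence $|\mathbb EQ-\sigma^2/(2\delta)|\le1$. The leading terms cancel between the two signs, so $|\mathbb E\Phi_x|\le C$.

**Upper bound on the variance.** Let $Z=\int_u^vQ_k^\pm(\delta)\,\mathrm d\delta$ and $A_n=\sup_{j\ge n}|S^k_j|/j$. Resampling $Y^{(n)}$ changes each $Q_k^\pm(\delta)$ by at most one. If $\delta>A_n$, the supremum is attained before time $n$, and resampling cannot decrease it. Therefore
$$(Z-Z^{(n)})_+\le\min\{v,\ A_n,\ A_n^2/u\}.$$
Since $S_j^k/j$ is a reverse martingale, Doob's inequality gives $\mathbb EA_n^4\le C/n^2$. By Efron–Stein,
$$\operatorname{Var}Z\le C\sum_{n\ge1}\min\Big\{v^2,\frac1n,\frac1{n^2u^2}\Big\}\le C\log(v/u).$$
Summing the finitely many terms of $\Phi_x$ proves the first claim.

**Lower bound on the variance.** Every $Q_k^+(\delta)$ and every $-Q_k^-(\delta)$ is non-decreasing in each $Y^{(j)}$. Put $Z_\delta=\int_\delta^{2\delta}Q_1^+$. By Harris' inequality,
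$$\operatorname{Var}\Phi_x\ge\sum_{j\ge0:\ 2^{j+1}u\le v}\operatorname{Var}Z_{2^ju}.$$
By (7), $\mathbb EZ_\delta\le1$. With $n=\lfloor\delta^{-2}\rfloor$, we also have $Z_\delta\ge\delta Q_1^+(2\delta)\ge\delta S_n^1-2$. The central limit theorem then gives $\mathbb P(Z_\delta\ge2)\ge c$ for all small $\delta$. Each variance in the sum is thus at least $c$. ∎

### B.5 Completing the proof

At $x_*$ we have $J\ge2$. Also $\log(\Lambda^{-2}/(\alpha\Lambda))\asymp\ell$, and $\frac12\|\xi\|\le\|\zeta\|\le H\|\xi\|$. Lemmas B.3–B.5 therefore show that, under (5) and from every start,
$$c\alpha\sqrt\ell-Ch\le\|V_T-V^\pi\|_2\le C(\alpha\sqrt\ell+h).\tag{9}$$

If $T>\alpha^{-2}$, condition on the state and predictions at time $T-\lfloor\alpha^{-2}\rfloor$, and apply (9) to the remaining updates. This gives $\|V_T-V^\pi\|_2\asymp\alpha\sqrt\ell$. If $T<\alpha^{-2}\ell^{-2}$, Lemma B.2 gives $\|V_T-V^\pi\|_2\le C\min\{1,h\}$. The upper bound now follows for all $T$.

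These estimates also prove the lower bound when $1/(\alpha T)\le c_1\alpha\sqrt\ell$, for a small enough constant $c_1$. Otherwise, $(1+\alpha T)^{-1}\ge c\alpha\sqrt\ell$. This dominates the term $C\alpha$ in Lemma A.1, which then gives the lower bound. ∎

## C Proof of Proposition 4.3

In this section we use the Euclidean norm $|\cdot|$, including in the definition of $\|\cdot\|_2$. This changes only constants.

Let $e_t=V_t-V^\pi$, and let $\mathbf e_x$ be the coordinate vectors. Then $e_{t+1}=e_t-\alpha A_te_t+\alpha w_t$, where
$$A_t=\mathbf e_{X_t}(\mathbf e_{X_t}-\gamma\mathbf e_{X_{t+1}})^\top,\qquad w_t=\mathbf e_{X_t}\big(R_t+\gamma V^\pi(X_{t+1})-V^\pi(X_t)\big).$$
The $w_t$ are bounded martingale differences, and $A_t$ has operator norm at most $2$.

**Upper bound.** Let $\bar A$ be the stationary mean of $A_t$. Cauchy–Schwarz gives $e^\top\bar Ae\ge(1-\gamma)\sum_xd(x)e(x)^2$.

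Write $e_te_t^\top$ as $e_0e_0^\top$ plus the sum of its increments. The increment from time $s$ to $s+1$ is $O(\alpha)$, and is known once $X_{s+1}$ is observed. Conditionally on the history up to that point, $A_t-\bar A$ has mean $O(\lambda^{t-s})$ for some $\lambda<1$. Thus $|\mathbb E[e_t^\top(A_t-\bar A)e_t]|\le C(\alpha+\lambda^t)$, and
$$\mathbb E|e_{t+1}|^2\le(1-c\alpha)\mathbb E|e_t|^2+C\alpha^2+C\alpha\lambda^t.$$
Iterating proves the upper bound.

**Lower bound.** Take a block $[s,t]$ of length at most $L=\lfloor1/(64\alpha)\rfloor$. Put $Z_u=\sum_{s\le v<u}w_v$. Let $e^*$ and $Z^*$ be the maxima of $|e_u|$ and $|Z_u|$ over the block.

Summing the recursion from $u$ to $t$ gives $e^*\le|e_t|+2\alpha Z^*+e^*/32$, so $e^*\le2|e_t|+4\alpha Z^*$. Summing it from $s$ to $t$ then gives
$$|e_s+\alpha Z_t|\le|e_t|+e^*/32\le2|e_t|+\alpha Z^*/8.$$
The variables $e_s$ and $Z_t$ are orthogonal in $L^2$, and $\|Z^*\|_2\le2\|Z_t\|_2$ by Doob's inequality. Hence
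$$2\|e_t\|_2\ge\tfrac12\|e_s\|_2+\tfrac14\alpha\|Z_t\|_2.$$
Iterating yields $\|e_T\|_2\ge4^{-\lceil T/L\rceil}|e_0|$.

If $T\ge L$, apply the same inequality to the last $L$ updates. The expected number of visits to $x_*$ is at least $cL$, so $\|Z_T\|_2^2\ge cL$ and $\|e_T\|_2^2\ge c\alpha$. Together, these two estimates prove the lower bound whenever $e_0\neq0$.

**Larger learning rates.** Let $\alpha\in[\alpha_0,1]$. For two runs using the same transitions, the maximum-norm distance contracts by a factor $1-\alpha_0(1-\gamma)$ over any period in which all states are visited. Runs of lengths $T$ and $T+1$ can be coupled to share their last $\lfloor T/2\rfloor$ transitions, with probability tending to one. Thus $\|e_{T+1}\|_2\le\|e_T\|_2+o(1)$, uniformly in $\alpha$ and the start. For large $T$, the recursion now gives
$$c\le\alpha_0\|w_T\|_2\le\|e_{T+1}\|_2+3\|e_T\|_2\le4\|e_T\|_2+o(1).\qquad∎$$

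## D Proof of Proposition 4.4

Throughout, $\gamma>0$ and $F_x$ is the CDF of $G_x$. The first lemma uses a standard argument for self-similar measures.

**Lemma D.1.** *The functions $F_x$ are Hölder continuous.*

*Proof.* The return $G_{x_*}$ is non-constant, because its conditional mean given the first outcome is non-constant. By irreducibility and $\gamma>0$, every $G_x$ is non-constant.

Let $\omega(s)$ be the largest probability that any $G_x$ assigns to a closed interval of length $s$. Choose $s_0>0$ with $p=\omega(3s_0)<1$, and choose $n\ge1$ with $2H\gamma^n\le s_0$.

Fix an interval of length $s\le s_0$, and condition on the first $n$ transitions. If the conditional return can lie in the interval, then it always lies within $s_0$ of it. Such initial paths have total probability at most $p$. Hence $\omega(s)\le p\,\omega(\gamma^{-n}s)$. Iterating gives $\omega(s)\le Cs^\beta$ for some $\beta\in(0,1]$. ∎

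**Lemma D.2.** *There are constants $C_0,c_0$ such that the following hold from every start, whenever $\sqrt\alpha\le\varepsilon\le1$ and $T\ge C_0\ell/(\alpha\varepsilon)$.*

1. *$\|V_T-V^\pi\|_2\le C\ell\varepsilon$.*
2. *If the MRP is non-degenerate and $\alpha^{\beta/(1+\beta)}\le\varepsilon\le c_0/\ell$, then $\|V_T-V^\pi\|_2\ge c\alpha/(\ell\varepsilon)$.*

*Proof.* The assumptions give $1/m\le\varepsilon$. Let $z_x(\tau)$ be the least $\tau$-quantile of $G_x$, extended by $-\infty$ for $\tau\le0$ and by $+\infty$ for $\tau\ge1$. Put
$$L_0=\lceil2B/(\alpha\kappa\varepsilon)\rceil,\qquad N=\lceil H\ell\rceil,\qquad t_n=T-(N+1-n)L_0.$$
For large enough $C_0$, we have $t_0\ge\max(0,T-\alpha^{-3})$. Define $\rho_0=2B$ and $\rho_{n+1}=\gamma\rho_n+C\alpha\ell/\varepsilon$, with the constant from (1).

We claim that on $\mathcal G$, for $0\le n\le N$ and $t_n\le t\le T$,
$$z_x(\tau_i-2n\varepsilon)-\rho_n\le\theta_t(x,i)\le z_x(\tau_i+2n\varepsilon)+\rho_n.\tag{10}$$
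This is immediate for $n=0$. If it holds for $n$, then the empirical CDF $\hat F_{t,x}$ of the particles satisfies
$$F_x(v-\rho_n)-(2n+1)\varepsilon\le\hat F_{t,x}(v)\le F_x(v+\rho_n)+(2n+1)\varepsilon.\tag{11}$$
Let $z=z_x(\tau_i+2(n+1)\varepsilon)$, which we may assume is finite, and let $b=z+\gamma\rho_n$. If $s\ge t_n$ and $\theta_s(x,i)>b$, then on outcome $(r,y)$, (11) gives
$$I_s(i)\ge w(r,y):=\big(\mathbb P(r+\gamma G_y\le z)-(2n+1)\varepsilon\big)_+.$$
By the distributional Bellman equation, $w$ has mean at least $F_x(z)-(2n+1)\varepsilon=\tau_i+\varepsilon$. For $t\ge t_{n+1}$, the choice of $L_0$ ensures the initial condition of Lemma A.3 at time $t_n$. That lemma gives the upper bound in (10) for $n+1$. The lower bound is its mirror image, and the claim follows.

Since $\gamma^N\le\alpha$, we have $\rho_N\le C\alpha\ell/\varepsilon\le C\ell\varepsilon$. Integrating (11) over $[-B,B]$ proves the first part.

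For the second part, $(\alpha/\varepsilon)^\beta\le\varepsilon$. So (11) and Hölder continuity give $\sup_v|\hat F_{t,x}(v)-F_x(v)|\le C\ell\varepsilon$ on $\mathcal G$, throughout the last $L_0$ updates. Averaging the QTD update over $i$, at these times we have
$$V_{t+1}(x)-V_t(x)=\alpha\mathbf 1[X_t=x]\big(\psi(x,R_t,X_{t+1})+O(\ell\varepsilon)\big).$$
Choose $x$ at which $\psi$ is not identically zero. Its mean over outcomes is $\frac12-\mathbb P(G_x<G'_x)=0$. The sum of the leading terms over the last $L\le L_0$ updates is therefore a martingale increment, orthogonal to $V_{T-L}(x)-V^\pi(x)$. Its variance is at least $c\alpha^2L$ once $L$ exceeds a constant. Hence
$$\|V_T(x)-V^\pi(x)\|_2\ge\alpha\big(c\sqrt L-CL\ell\varepsilon\big),$$
where the last term also absorbs the contribution of $\mathcal G^c$.

Take $L=\lfloor c_1/(\ell\varepsilon)^2\rfloor\le L_0$, with $c_1$ small enough that the first term dominates. Then take $c_0$ small enough that $L$ exceeds the required constant. ∎

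*Proof of Proposition 4.4.* For the upper bound, apply Lemma D.2 with $\varepsilon=\sqrt\alpha+C_0\ell/(\alpha T)$. If this exceeds one, boundedness of the iterates suffices.

For the lower bound, put $\varepsilon=\alpha^{\beta/(1+\beta)}$.

- If $T\ge C_0\ell/(\alpha\varepsilon)$, Lemma D.2 gives $\mathcal E^{1/2}\ge c\alpha^{1/(1+\beta)}/\ell\ge\alpha$. Lemma A.1 then also gives $\mathcal E^{1/2}\ge c(1+\alpha T)^{-1}$.
- Otherwise, $(1+\alpha T)^{-1}\ge c\varepsilon/\ell\ge c\alpha^{1/(1+\beta)}/\ell$, and Lemma A.1 alone gives both terms. ∎

**Lemma D.3.** *Suppose $\gamma>0$, the reward is a non-constant function $r_x$ of the state, and $P$ is invertible with positive entries. Then Assumption 2.1 holds and the MRP is non-degenerate.*

*Proof.* The value function is non-constant, since $r=(I-\gamma P)V^\pi$. This gives Assumption 2.1. We have
$$\psi(x,r_x,y)=\sum_zP(x,z)\big(\tfrac12-\mathbb P(G_y<G'_z)\big).$$
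If $\psi$ vanishes identically, invertibility gives $\mathbb P(G_y<G'_z)=\frac12$ for all $y,z$. Choose $y,z$ with $r_y<r_z$. Then
$$\mathbb P(G_y<G'_z)=\sum_{u,v}P(y,u)P(z,v)\,\mathbb P\big(G_u<G'_v+(r_z-r_y)/\gamma\big).$$
Every probability on the right is at least $\frac12$. Those with $u=v$ are strictly larger, because $G_u-G'_u$ is symmetric and has positive mass in every neighbourhood of zero. This is a contradiction. ∎

## E Proofs for tuned learning rates

### E.1 Proof of Corollary 4.5

For PQTD, $\alpha=T^{-1/2}(\log T)^{-1/4}$ gives the upper bound. For the lower bound, the error is at least $cT^{-1/2}$ unless $1/T\le\alpha\le T^{-1/4}$. In that range,
$$\alpha^2\ell+(\alpha T)^{-2}\ge2\sqrt\ell/T\ge\sqrt{\log T}/T.$$

For TD, taking $\alpha$ to be a large multiple of $(\log T)/T$ gives the upper bound. If $\alpha$ is below a small multiple of $(\log T)/T$, the exponential term in the lower bound is at least $T^{-1/2}$. Otherwise the linear term suffices.

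For QTD, use the second term of the lower bound when $\alpha\le T^{-(1+\beta)/(2+\beta)}$, and the first term otherwise. ∎

### E.2 Proof of Proposition 3.1

The example satisfies Assumption 2.1, and has $V^\pi\neq0$, $\beta=1$ and $\psi=\pm\frac14$. The claims for PQTD and TD follow from Propositions 4.1 and 4.3, as in Section E.1. The upper bound for QTD follows from Proposition 4.4 with $\alpha=T^{-2/3}$. It remains to bound the error of QTD from below under zero initialisation. There are three cases.

**Case 1: $\alpha T\le\frac12$.** Then $V_T\le\frac12$, while $V^\pi\ge1$.

**Case 2: $1/(2T)<\alpha\le T^{-2/3}/\log T$.** Put $\varepsilon=\sqrt\alpha+1/m$. Every return is at least one, so all particles start below the upper barriers used to prove (10). That induction uses only the upper half of (10), and can now start at time zero at every stage. Since $T\le\alpha^{-3}$, the upper half of (10) therefore holds on $\mathcal G$ for $n=N$ and all $t\le T$.

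These upper bounds, capped at $B$, are each at least one, and their average is at most $V^\pi(x)+C\ell\varepsilon$. Particles with $\tau_i\le1/(2\alpha T)$ end at or below $\frac12$. Hence, on $\mathcal G$,
$$V_T(x)-V^\pi(x)\le C\ell(\sqrt\alpha+1/m)-c(1+\alpha T)^{-1}.$$
The positive term is $O(T^{-1/3}\sqrt{\log T})$, while the subtracted term is at least $cT^{-1/3}\log T$. The mean-squared error is therefore at least $cT^{-2/3}$.

**Case 3: $T^{-2/3}/\log T<\alpha\le\alpha_0$.** Put $\varepsilon=\sqrt\alpha+C_0\ell/(\alpha T)$. For large $T$, we have $\varepsilon\le c_0/\ell$ and $\varepsilon\le C\sqrt\alpha\,(\log T)^{5/2}$. The second part of Lemma D.2 gives
$$\|V_T-V^\pi\|_2\ge c\sqrt\alpha\,(\log T)^{-7/2}\ge cT^{-1/3}(\log T)^{-4}.\qquad∎$$
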